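# Causal Effect Identification from a Single Proxy on Unknown Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a causal effect under latent confounding when there is one proxy variable and the scales on which the data are recorded are unknown. The cross-moment method removes the common trend assumption of difference-in-differences (DiD), but it needs the model to be linear on the recorded scale. Changes-in-changes allows any scale, but it needs the unobservables to have the same distribution in both periods. We show that both requirements can be dropped at once.

In our model, two observed variables are unknown monotone transformations of $U+\epsilon_1$ and $g(U)+\epsilon_0$. The monotone function $g$ and all three latent distributions are also unknown. Under support and light-tail conditions, the two observed variables identify all six objects, up to normalization, with exactly one exception: $g$ is affine, $U$ is Gaussian, and one of the noises has a Gaussian component. Consequently, two periods identify the whole counterfactual distribution of a treated group, however that group was selected on $U$. We extend the result to $k$ confounders and $k$ proxies, and we show that it fails for exponential tails.

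## 1 Introduction

When a treatment cannot be randomized, its effect has to be learned from observational data, where the treatment $D$ and the outcome $Y$ may share a latent cause $U$. Often the only further information on $U$ is one proxy $Z$, such as the outcome before the treatment (Figure 1).

```
Z <------ U
         / \
        v   v
        D -> Y
```

*Figure 1: The causal graph. The confounder $U$ is latent.*

DiD handles this setting by assuming that $U$ affects $Z$ and $Y$ equally. Kivva, Salehkaleybar and Kiyavash (2023) showed that this assumption is unnecessary in a linear structural causal model (SCM) with a non-Gaussian confounder. In such a model, cross moments reveal the required ratio of coefficients.

Both methods depend on the scale of the data. A model that is linear in log wages is not linear in wages, and test scores have no natural scale at all. Common trends are sensitive to this choice (Roth and Sant'Anna, 2023), and so are cross moments. Changes-in-changes (CiC; Athey and Imbens, 2006) avoids the choice by assuming stationary unobservables. In a factor model, this rules out a change in the importance of $U$ relative to the noise, which is the very change that cross moments accommodate. Known results that leave both the scales and the noise distributions unrestricted use three measurements of $U$ (Freyberger, 2018).

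We show that two measurements are enough. Our main contributions are the following.

- We prove that the scale on which the noise is additive is determined by the data, although the noise distribution is unknown (Theorem 1).
- We give a necessary and sufficient condition for identification of the nonlinear two-measurement model (Theorem 2). Unknown scales and an unknown nonlinear loading create no failure beyond the Gaussian one of the linear model.
- We identify distributional effects in the two-period design without common trends, stationarity, or a known scale (Corollary 1). For a continuous treatment, we identify the interventional distributions under an arbitrary outcome equation (Corollary 2).
- We show that exponential tails destroy identification (Theorem 3), and we extend the positive results to several confounders (Theorem 4).

Section 2 fixes notation and recalls DiD and CiC. Section 3 states the results and gives a consistent rank-based estimator. Section 4 discusses related work, and Section 5 concludes. The proofs are in the appendices.

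## 2 Preliminaries and Notations

For a random vector $X$, let $M_X(z)=\mathbb E[e^{z\cdot X}]$ for complex $z$. A random variable $X$ is *non-lattice* if $|M_X(it)|<1$ for all real $t\ne0$. Every variable with a density is non-lattice. A variable has a *Gaussian component* if it is distributed as a sum of two independent variables, one of them a nondegenerate Gaussian. A random vector $A$ is *complete* for $S$ if $\mathbb E[m(S)\mid A]=0$ and $\mathbb E|m(S)|^2<\infty$ imply $m(S)=0$ almost surely.

A quantity is *identified* if it is the same in all models that satisfy the stated assumptions and produce the given observational distribution. Tildes denote a second such model. The letters $c,C$ denote positive constants that may change from line to line.

We use four classical facts (Levin, 1980; Lukacs, 1970; Rudin, 1987).

- **(F1, Hadamard)** If a quotient of entire functions of order at most $\rho$ has neither zeros nor poles, it equals $e^P$ for a polynomial $P$ of degree at most $\rho$.
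- **(F2, Marcinkiewicz)** If $M_X=e^P$ for a polynomial $P$, then $X$ is Gaussian or constant.
- **(F3, Radó)** A function that is continuous on a disc and holomorphic outside its zero set is holomorphic on the disc.
- **(F4, Fourier inversion)** If a finite complex measure on $\mathbb R$ has Fourier transform $O(e^{-ct^2})$, it has a density that extends to an entire function bounded by $Ce^{C(\operatorname{Im}z)^2}$.

### 2.1 Difference-in-Differences and Changes-in-Changes

In the two-period design, $D\in\{0,1\}$ and both groups have positive probability. We observe $D$, the pre-treatment outcome $Z$, and $Y=DY(1)+(1-D)Y(0)$. The law of $Y(1)$ given $D=1$ is observed. Average and quantile effects on the treated are therefore determined by the *counterfactual law*, that is, the law of $Y(0)$ given $D=1$.

DiD takes its mean to be $\mathbb E[Y\mid D=0]+\mathbb E[Z\mid D=1]-\mathbb E[Z\mid D=0]$. CiC takes the counterfactual law to be that of $Q(Z)$ given $D=1$, where $Q=F^{-1}_{Y\mid D=0}\circ F_{Z\mid D=0}$.

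## 3 Methodology: Cross Moments on Unknown Scales

A *measurement* is a variable $Z=T(S+\epsilon)$. The *signal* $S$ and the *noise* $\epsilon$ are independent, and the *scale* $T:\mathbb R\to\mathbb R$ is continuous and strictly increasing. We call $X=S+\epsilon$ the *index*.

Our main model consists of two measurements of one confounder:

$$Z_1=T_1(U+\epsilon_1),\qquad Z_0=T_0\big(g(U)+\epsilon_0\big).\tag{1}$$

Here $U,\epsilon_0,\epsilon_1$ are independent, and $g$ is continuous and strictly monotone. The signals are $S_1=U$ and $S_0=g(U)$. None of the three functions or three laws is known.

We may replace $(S_j,\epsilon_j)$ by $(a_jS_j+b_j,\ a_j\epsilon_j+c_j)$ with $a_j>0$ and adjust $T_j$ and $g$ accordingly. Such a *normalization* changes no observed or counterfactual variable. We impose two assumptions on every measurement.

**Assumption 1.** The signal has support $\mathbb R$, and the noise is non-lattice.

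**Assumption 2.** The index $X$ has a continuous positive density $p$. For some $\eta,K>0$, we have $\mathbb E\exp(|X|^{1+\eta})<\infty$, and the hazard rates $p(x)/\Pr(X>x)$ and $p(-x)/\Pr(X<-x)$ lie in $[x^{-K},x^K]$ for all large $x$.

The constants need not be known. Assumption 2 holds, for instance, if the signal is a finite Gaussian mixture and the noise is bounded or is another such mixture. It also holds if their densities are within constant factors of $e^{-|x|^a}$ and $e^{-|x|^{a'}}$, with $a,a'>1$. Since $T$ is arbitrary, the *observed* variables may be bounded or heavy-tailed.

Lattice noise has to be excluded. If $\epsilon$ is integer-valued and $\psi(x+1)=\psi(x)+1$, then $\psi(S+\epsilon)=\psi(S)+\epsilon$, so the noise is additive on many scales.

Our first result concerns one measurement, observed together with any other variable that is informative about its signal.

**Theorem 1.** *Let $Z=T(S+\epsilon)$ satisfy Assumptions 1 and 2. Suppose that $\epsilon$ is independent of $(S,A)$ and that $A$ is complete for $S$. If a second model with these properties gives the same law of $(Z,A)$, then $\tilde T^{-1}\circ T$ is affine. After normalizing so that $\tilde T=T$, we have $M_\epsilon=e^{P}M_{\tilde\epsilon}$ for a real polynomial $P$ with $P(0)=0$.*

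The proof studies the functions of $Z$ whose cross moment with every function of $A$ vanishes. This space is observable and does not refer to a scale. It contains $e^{sX}$ for every complex zero $s$ of $M_\epsilon$. On any scale where the noise is additive, it is closed under differentiation. Two different scales give two different derivatives, and this forces the zeros of $M_\epsilon$ to be periodic or absent. Both noise densities must then be entire. The change of scale therefore extends to an injective meromorphic function on $\mathbb C$, and it must be affine.

In model (1), completeness holds automatically, and the remaining factor $e^P$ can be analyzed exactly. Call (1) *exceptional* if $g$ is affine, $U$ is Gaussian, and at least one of $\epsilon_0,\epsilon_1$ has a Gaussian component.

**Theorem 2.** *Under Assumptions 1 and 2, the law of $(Z_0,Z_1)$ identifies $T_0,T_1,g$ and the laws of $U,\epsilon_0,\epsilon_1$, up to normalization, if and only if the model is not exceptional.*

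We apply this theorem in two ways. First, consider the two-period design with

$$Z=T_1(U+\epsilon_1),\qquad Y(0)=T_0\big(g(U)+\epsilon_0\big),\tag{2}$$

where $\epsilon_0$, $\epsilon_1$ and the pair $(U,D)$ are mutually independent. Nothing is assumed about $Y(1)$ or about the law of $U$ in the treated group.

**Corollary 1.** *Suppose that the control group in (2) satisfies Assumptions 1 and 2 and is not exceptional. Then the counterfactual law is identified.*

Second, consider the nonlinear version of the SCM of Kivva et al.:

$$Z=T_1(U+\epsilon_1),\qquad D=T_0\big(g(U)+\epsilon_0\big),\qquad Y=f(D,U,\epsilon_y),\tag{3}$$

where $U,\epsilon_0,\epsilon_1,\epsilon_y$ are independent and $f$ is any measurable function.

**Corollary 2.** *Suppose that the model for $(Z,D)$ in (3) satisfies Assumptions 1 and 2 and is not exceptional, and that $\epsilon_0$ has a positive density. Then the law of $Y$ under $do(D=d)$ is identified for almost every $d$ with respect to the law of $D$.*

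Algorithm 1 turns Corollary 1 into an estimator. Let $\Theta$ be a set of specifications $\theta$, each consisting of $g$ and laws of $U,\epsilon_0,\epsilon_1$ that satisfy Assumptions 1 and 2. Write $C_\theta$ for the copula of the two indices and $F_{j,\theta}$ for their distribution functions. Minimizations are carried out to within $1/n$, where $n$ is the sample size.

> **Algorithm 1: Rank-based counterfactual estimation**
>
> 1. Choose $\hat\theta\in\Theta$ to minimize the uniform distance between $C_\theta$ and the empirical copula of the controls.
> 2. For each treated unit, set $\hat x_i=F_{1,\hat\theta}^{-1}(\hat F_{Z\mid D=0}(Z_i))$, with ranks rescaled into $(0,1)$.
> 3. Choose a law $\hat\mu$ whose convolution with the fitted law of $\epsilon_1$ is closest, in Lévy distance, to the empirical law of the $\hat x_i$.
> 4. Return the law of $\hat F^{-1}_{Y\mid D=0}\big(F_{0,\hat\theta}(\hat g(U)+\epsilon_0)\big)$, where $U\sim\hat\mu$ and $\epsilon_0$ is drawn independently from its fitted law.

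**Proposition 1.** *In the setting of Corollary 1, suppose that $\Theta$ contains the true control specification. Suppose also that $\Theta$ is compact under weak convergence of the laws and locally uniform convergence of $g$. For i.i.d. data, the output of Algorithm 1 converges weakly to the counterfactual law almost surely.*

### 3.1 Impossibility Result

The Gaussian exception affects the causal effect itself. Moreover, the tail condition cannot be relaxed to exponential tails, although such tails suffice when the model is linear on a known scale.

**Theorem 3.** *Consider model (2).*

*(a) Suppose that Assumptions 1 and 2 hold for the controls, $g$ is affine, $U$ is Gaussian given $D=0$, and $\epsilon_1$ has a Gaussian component. If $U$ has different finite means in the two groups, the counterfactual law is not identified.*

*(b) Let $U$ be standard logistic given $D=0$, let $g(u)=2u$, and let $\epsilon_0,\epsilon_1$ be standard exponential. For some law of $U$ given $D=1$, a second model has the same observational distribution and a different counterfactual law. In both models, the controls satisfy Assumption 1 and their latent variables have a finite exponential moment.*

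### 3.2 Several Latent Confounders

Let $U\in\mathbb R^k$ have possibly dependent coordinates, and suppose that

$$Z_j=T_j(U_j+\epsilon_j)\quad(1\le j\le k),\qquad Z_0=T_0\big(g(U)+\epsilon_0\big).\tag{4}$$

Here $U,\epsilon_0,\dots,\epsilon_k$ are independent, and $g$ is continuous and strictly monotone in each argument. The signals are $S_j=U_j$ and $S_0=g(U)$. After a change of basis, this covers linear factor models in which any $k$ of the $k+1$ loading vectors are linearly independent.

**Theorem 4.** *Under Assumptions 1 and 2, the following hold for (4), up to normalization.*

*(a) All the scales $T_0,\dots,T_k$ are identified.*

*(b) The whole model is identified unless, for some $i\neq j$, both $\epsilon_i$ and $S_j$ have densities that extend to entire functions.*

*(c) Among models with affine $g$, the whole model is identified if no nonzero linear combination of $U$ is Gaussian or constant.*

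Whenever the whole model is identified, Corollary 1 holds with $k$ pre-treatment periods, by the same proof.

### 3.3 Bias in the CiC Estimator

Within our model, CiC is guaranteed to be correct only when the two periods are copies of each other on the latent scale.

**Proposition 2.** *Let the controls in (2) satisfy Assumptions 1 and 2. CiC gives the counterfactual law for every law of $U$ given $D=1$ if and only if $g$ is affine with some slope $\gamma>0$ and $\epsilon_0$ is distributed as $\gamma\epsilon_1$ plus a constant.*

## 4 Related work

Proximal identification generally uses two proxies (Kuroki and Pearl, 2014; Miao et al., 2018). One proxy can be enough when its error mechanism is known (Kuroki and Pearl, 2014; Vollmer et al., 2026). Kivva et al. (2023) replaced this knowledge by linearity and non-Gaussianity, and Tramontano et al. (2025) extended their approach to several independent confounders. These linear results need weaker tail and support conditions than ours.

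When the scales are known, (1) is an errors-in-variables model. For affine $g$, the exceptional case in Theorem 2 is that of Reiersøl (1950); see Ben-Moshe (2021) for several regressors. Nonlinear $g$ was treated by Schennach and Hu (2013), and as a model of confounding by Janzing et al. (2009). Gassiat et al. (2022) identified signals with tails lighter than Gaussian under unknown noise. We borrow from them the use of zero sets and Hadamard's theorem. The link between complex zeros of a transform and incompleteness is also known (Mattner, 1993). The new step here is to use this incompleteness to recover the scale.

When the scales are unknown, Honoré (1993) identified a two-spell duration model that corresponds to (1) with $g(u)=u$ and *known* extreme-value noise. Freyberger (2018) allowed unknown scales and errors, but used $2k+1$ periods for $k$ factors. Theorem 4 uses $k+1$, with errors that are independent of the factors. Post-nonlinear models have been studied for square noiseless mixtures (Taleb and Jutten, 1999; Achard and Jutten, 2005) and for unconfounded pairs (Zhang and Hyvärinen, 2009). Model (1) has three sources and two observed variables. With affine $g$, it is a nonparametric version of the factor copula of Oh and Patton (2017). To our knowledge, its identifiability with both the scales and the noise laws unknown has not been established before.

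In the DiD literature, Bonhomme and Sauder (2011) recovered counterfactual distributions by deconvolution on a given scale, and the last step of Corollary 1 follows them. CiC and model (2) are not nested. CiC allows serially dependent noise but requires stationarity, whereas (2) requires independent noise and allows its law to change.

## 5 Conclusion

We showed that identification from a single proxy needs neither linearity nor a known scale. For light-tailed latent variables, the dependence between two measurements determines the scales, the loading function and the noise laws, apart from the linear Gaussian exception. This identifies counterfactual distributions from two periods without common trends or stationarity.

Our estimation result is limited to consistency. We give no rates, computational guarantees or experiments. We also do not know whether the hazard bounds in Assumption 2 can be removed.

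## Appendix A: Technical Proofs

Under Assumption 2, Fubini's theorem gives $\mathbb E\exp(|u+\epsilon|^{1+\eta})<\infty$ for some $u$. Since $|zx|\le|x|^{1+\eta}+|z|^{1+1/\eta}$, the function $M_\epsilon$ is entire and of finite order. The same holds for $M_S$. In particular, the zeros of both functions are isolated.

### A.1 Proof of Theorem 1

**Step 1: the change of scale.** Let $F,\tilde F$ be the distribution functions of $X,\tilde X$, and put $\psi=\tilde F^{-1}\circ F$. This is an increasing $C^1$ diffeomorphism of $\mathbb R$. Both $T\circ F^{-1}$ and $\tilde T\circ\tilde F^{-1}$ are the quantile function of $Z$, so $T=\tilde T\circ\psi$. Hence $(X,A)$ and $(\psi^{-1}(\tilde X),\tilde A)$ have the same law. Define

$$\xi(x)=\frac1{\psi'(x)}=\frac{\tilde p(\psi(x))}{p(x)}.$$

We claim that $\xi$ has at most polynomial growth. Take $K$ large enough for both models. For large $x$, the upper hazard bound and Markov's inequality give

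$$e^{-Cx^{K+1}}\le\Pr(X>x)=\Pr(\tilde X>\psi(x))\le Ce^{-\psi(x)}.$$

Thus $\psi(x)\le Cx^{K+1}$. Moreover, $\xi(x)$ is the hazard rate of $\tilde X$ at $\psi(x)$ divided by that of $X$ at $x$. Therefore $\xi(x)\le\psi(x)^Kx^K$. The left tail is treated in the same way.

**Step 2: vanishing cross moments.** Let $\mathcal E$ be the space of continuous functions $\omega:\mathbb R\to\mathbb C$ of at most exponential growth. We show that, for $\omega\in\mathcal E$, the following are equivalent:

1. $\mathbb E[\omega(X)\mid A]=0$;
2. $\mathbb E[\omega(u+\epsilon)]=0$ for all $u\in\mathbb R$;
3. $\mathbb E[\omega(\psi^{-1}(u+\tilde\epsilon))]=0$ for all $u\in\mathbb R$.

Let $m(u)$ be the expectation in condition 3. For some $L$, we have $|\omega\circ\psi^{-1}|\le Cw$, where $w=e^{L\psi^{-1}}+e^{-L\psi^{-1}}$. Since $\psi^{-1}(\tilde X)$ has the law of $X$, the variable $w(\tilde X)$ is square integrable. In particular, $\mathbb E[w(u+\tilde\epsilon)]<\infty$ for a dense set of $u$. Each term of $w$ is monotone, so

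$$w(u+v)\le w(u_1+v)+w(u_2+v)\qquad\text{for }u_1\le u\le u_2.\tag{5}$$

By dominated convergence, $m$ is finite and continuous. By Jensen's inequality, $m(\tilde S)$ is square integrable. Independence of the noise gives

$$\mathbb E[\omega(\psi^{-1}(\tilde X))\mid\tilde A]=\mathbb E[m(\tilde S)\mid\tilde A].$$

By completeness, continuity and full support, this vanishes exactly when $m\equiv0$. Thus conditions 1 and 3 are equivalent. The same argument in the first model shows that conditions 1 and 2 are equivalent.

Let $\mathcal N\subset\mathcal E$ be the space so defined. Suppose that $\omega\in\mathcal N$ and $\omega'\in\mathcal E$. Then $\xi\omega'\in\mathcal E$ by Step 1, and $(\omega\circ\psi^{-1})'=(\xi\omega')\circ\psi^{-1}$. By (5), with a larger $L$, we may differentiate condition 3 under the expectation. Therefore

$$\omega\in\mathcal N,\ \ \omega'\in\mathcal E\quad\Longrightarrow\quad\xi\omega'\in\mathcal N.\tag{6}$$

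Write $M=M_\epsilon$, and let $\mathcal P_{s,r}$ be the space of functions $q(x)e^{sx}$ with $q$ a polynomial of degree less than $r$. Taylor's formula gives

$$\mathbb E\big[q(u+\epsilon)e^{s(u+\epsilon)}\big]=e^{su}\sum_jq^{(j)}(u)M^{(j)}(s)/j!.$$

Hence

$$\mathcal P_{s,r}\subset\mathcal N\iff M\text{ vanishes at }s\text{ to order at least }r.\tag{7}$$

**Step 3: a nonlinear change of scale forces smooth noise.** Suppose that $\psi$ is not affine, so that $\xi$ is not constant. We first show that, for some real $\tau\ne0$, the zeros of $M$, counted with multiplicity, are invariant under translation by $i\tau$. This is trivial if $M$ has no zeros.

Otherwise, let $s$ be any zero, and let $r$ be its order. Since $M(0)=1$, we have $s\neq0$, so differentiation maps $\mathcal P_{s,r}$ onto itself. By (6) and (7), $\xi\,\mathcal P_{s,r}\subset\mathcal N$. Taking $q(x)=(x-u)^j$ in condition 2 gives

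$$\mathbb E\big[\xi(u+\epsilon)\,\epsilon^je^{s\epsilon}\big]=0\qquad(u\in\mathbb R,\ 0\le j<r).$$

By Step 1, $\xi$ is a tempered distribution. Its Fourier transform $\hat\xi$ therefore satisfies

$$M^{(j)}(s+i\tau)\,\hat\xi(\tau)=0\qquad(0\le j<r).\tag{8}$$

The function $\tau\mapsto M^{(r-1)}(s+i\tau)$ has a simple zero at $0$. If $\hat\xi$ were supported at $0$, then (8) would give $\tau\hat\xi=0$, and $\xi$ would be constant. So the support of $\hat\xi$ contains some $\tau\neq0$. It also contains $-\tau$, because $\xi$ is real. By (8), $M$ vanishes to order at least $r$ at $s\pm i\tau$. The choice of $\tau$ does not depend on $s$, which proves the invariance.

By (F1), $M(z+i\tau)=e^{Q(z)}M(z)$ for a polynomial $Q$. Choose a polynomial $R$ with $R(0)=0$ and $R(z+i\tau)-R(z)=Q(z)$. Then $e^{-R}M$ has period $i\tau$. With $\rho(t)=\operatorname{Re}R(it)$, it follows that

$$|M(it)|\le Ce^{\rho(t)}\quad(t\in\mathbb R),\qquad|M(in\tau)|=e^{\rho(n\tau)}\quad(n\in\mathbb Z).$$

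The noise is non-lattice, so $\rho(n\tau)<0=\rho(0)$ for all $n\ne0$. Thus the real polynomial $\rho$ has positive even degree and a negative leading coefficient. We conclude that

$$|M_\epsilon(it)|\le Ce^{-ct^2}.\tag{9}$$

Since $\psi^{-1}$ is not affine either, exchanging the models shows that $\tilde\epsilon$ also satisfies (9).

**Step 4: smooth noise forces an affine change of scale.** By (9) and (F4), the distribution function $B$ of $\epsilon$ is entire, and $B'$ is bounded on horizontal strips. Integrating vertically from the real axis shows that $B$ is also bounded on such strips. The same holds for $\tilde B$. For bounded measurable $\chi$, define the entire functions

$$G_\chi(z)=\mathbb E[\chi(A)B(z-S)],\qquad\tilde G_\chi(w)=\mathbb E[\chi(\tilde A)\tilde B(w-\tilde S)].$$

For real $x$, we have $G_\chi(x)=\mathbb E[\chi(A)\mathbf 1\{X\le x\}]=\tilde G_\chi(\psi(x))$.

The functions $G_\chi$ separate points of $\mathbb C$. Indeed, suppose that they all agree at $z_1\ne z_2$. Completeness and full support give $B(z_1-u)=B(z_2-u)$ for all real $u$, so $B$ has period $z_1-z_2$. A distribution function has no real period. A nonreal period would make $B$ bounded on $\mathbb C$, and hence constant. Similarly, the derivatives $G_\chi'$ have no common zero $z$, since that would give $B'(z-u)=0$ for all real $u$. Both properties also hold for the $\tilde G_\chi$.

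Consider the closed set

$$\Gamma=\{(z,w)\in\mathbb C^2:\ G_\chi(z)=\tilde G_\chi(w)\text{ for all }\chi\}.$$

Both coordinate projections are injective on $\Gamma$. Let $\Gamma^*$ be the set of its non-isolated points. This set is closed and contains the graph of $\psi$.

Take $(z_0,w_0)\in\Gamma^*$, and choose $\chi_0$ with $\tilde G_{\chi_0}'(w_0)\ne0$. Near this point, $\Gamma$ lies in the graph of the holomorphic function $\vartheta=\tilde G_{\chi_0}^{-1}\circ G_{\chi_0}$, defined on a disc around $z_0$. For every $\chi$, the zeros of $G_\chi-\tilde G_\chi\circ\vartheta$ accumulate at $z_0$, so this function vanishes on the disc. It follows that $\Gamma^*$ is the graph of an injective holomorphic function $\Psi$ on an open set $\Omega\supset\mathbb R$, with $\Psi=\psi$ on $\mathbb R$.

Because this graph is closed, $|\Psi(z)|\to\infty$ whenever $z$ tends to a point of $\partial\Omega$. On a small disc around such a point, consider the function that equals $1/\Psi$ on $\Omega$ and $0$ elsewhere. It is continuous, so it is holomorphic by (F3). It is not identically zero, so its zeros are isolated. Hence every point of $\partial\Omega$ has a punctured neighborhood in $\Omega$ and is a pole of $\Psi$.

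The set $\Omega\cup\partial\Omega$ is therefore open and closed, and $\Psi$ is meromorphic on $\mathbb C$. Being injective off its poles, it is a Möbius transformation. Since $\psi(x)\to\infty$ as $x\to\infty$, it fixes $\infty$ and is affine. This contradicts the supposition of Step 3, so $\psi$ is affine.

**Step 5: the noise.** Normalize so that $\psi$ is the identity. Then (7) holds for both $M_\epsilon$ and $M_{\tilde\epsilon}$, with the same space $\mathcal N$. The two functions thus have the same zeros with the same orders. By (F1), their quotient is $e^P$ for a polynomial $P$. The quotient is positive on $\mathbb R$ and equals $1$ at $0$, so $P$ can be taken real with $P(0)=0$. ∎

### A.2 Proof of Theorem 4

**(a)** Write $S=(S_0,\dots,S_k)$ and $X=(X_0,\dots,X_k)$. By strict monotonicity of $g$, each $S_j$ is a Borel function of the other signals $S_{-j}$. We check that $Z_{-j}$, or equivalently $X_{-j}$, is complete for $S_j$. If $\mathbb E[m(S_j)\mid X_{-j}]=0$, then

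$$\mathbb E\big[m(S_j)e^{it\cdot S_{-j}}\big]\prod_{l\ne j}M_{\epsilon_l}(it_l)=0\qquad(t\in\mathbb R^k).$$

The product is nonzero on a dense set, so the first factor vanishes identically. Hence $m(S_j)=\mathbb E[m(S_j)\mid S_{-j}]=0$. Theorem 1 now applies to every $j$, which proves (a).

**(b)** Normalize a second model so that $\tilde T_j=T_j$ and $\mathbb E\tilde\epsilon_j=\mathbb E\epsilon_j$. Theorem 1 gives $M_{\epsilon_j}=e^{P_j}M_{\tilde\epsilon_j}$ with $P_j(0)=P_j'(0)=0$. Since $X$ and $\tilde X$ have the same law,

$$M_{\tilde S}(z)=e^{\sum_jP_j(z_j)}M_S(z)\qquad(z\in\mathbb C^{k+1}).\tag{10}$$

Let $J=\{j:P_j\ne0\}$. If $J$ is empty, the noise laws and the law of $S$ agree in the two models. The functions $g$ and $\tilde g$ then agree on the support of $U$, so the models coincide.

Suppose that $J$ is not empty. Choose $x\in\mathbb R^{k+1}$ with $P_j''(x_j)\neq0$ for all $j\in J$. For these $j$, $\operatorname{Re}P_j(x_j+it)$ is a nonconstant even polynomial in $t$. Let $J_+$ contain the indices for which it tends to $-\infty$, and $J_-$ those for which it tends to $+\infty$.

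*Both sets are nonempty.* Suppose that $J_-$ is empty. Let $\pi,\tilde\pi$ be the laws of $S,\tilde S$ multiplied by $e^{x\cdot s}$. Evaluate (10) at $z=x+it$. It shows that $\tilde\pi$ is obtained from $\pi$ by convolving with a Schwartz function in each coordinate $j\in J_+$. Fix such a $j$. By Fubini's theorem, $\tilde\pi$ gives zero mass to every Borel set that meets each line parallel to the $j$th axis at most once. But $\tilde\pi$ is a nonzero positive measure carried by such a set, since $\tilde S_j$ is a function of $\tilde S_{-j}$. This is a contradiction. Exchanging the models shows that $J_+$ is nonempty too.

For $l\in J_+$, the identity $M_{\epsilon_l}=e^{P_l}M_{\tilde\epsilon_l}$ gives $|M_{\epsilon_l}(x_l+it)|\le Ce^{-ct^2}$. For $j\in J_-$, (10) gives $M_{S_j}=e^{-P_j}M_{\tilde S_j}$, and so $|M_{S_j}(x_j+it)|\le Ce^{-ct^2}$. Applying (F4) to the exponentially weighted laws shows that $\epsilon_l$ and $S_j$ have entire densities. This proves (b).

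**(c)** If $\tilde g$ is affine, then $n\cdot\tilde S$ is constant for a vector $n$ with no zero entry. Putting $z=tn$ in (10) and using (F2) shows that $n\cdot S$ is Gaussian or constant. It is an affine function of $U$, so by hypothesis it is constant. Differentiating the logarithm of (10) in the direction $n$, near the origin, now shows that $\sum_jn_jP_j'(z_j)$ is constant. Hence every $P_j'$ is constant, and $J$ is empty. ∎

### A.3 Proof of Theorem 2

We use the notation of A.2 with $k=1$. Suppose that a second model differs from the first by more than a normalization. Then $J_+$ and $J_-$ are both nonempty.

Take $j\in J_-$, and write the other signal as $h(S_j)$, where $h$ is $g$ or $g^{-1}$. For each fixed real $t$, (10) gives

$$\big|\mathbb E\big[e^{ith(S_j)}e^{(x_j+iy)S_j}\big]\big|\le C_te^{-cy^2}\qquad(y\in\mathbb R).$$

By (F4), the measure $e^{ith(u)+x_ju}\Pr(S_j\in du)$ has an entire density $H_t$ of order at most $2$. On the real line, $H_t=e^{ith}H_0$, and $H_0\not\equiv0$. Away from the zeros of $H_0$, the continuous function $h$ is therefore smooth, and

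$$it\,h'=H_t'/H_t-H_0'/H_0.$$

Thus $h'$ extends to a meromorphic function. Its poles are simple, and their residues lie in $(it)^{-1}\mathbb Z$ for every $t>0$. Taking $t=1$ and $t=\sqrt2$ shows that there are no poles. So $H_1/H_0$ has neither zeros nor poles, and (F1) shows that $h$ is a polynomial of degree at most $2$. Since $h$ is monotone on $\mathbb R$, it is affine. Hence $g$ is affine. The same argument with the index in $J_+$ shows that $\tilde g$ is affine.

Theorem 4(c), applied to each model, now shows that $U$ and $\tilde U$ are Gaussian. Consequently each $P_j=\log M_{\tilde S_j}-\log M_{S_j}$ is quadratic. For the index $l\in J_+$, this means $P_l(z)=\delta z^2/2$ with $\delta>0$. So $\epsilon_l$ has a Gaussian component, and the model is exceptional.

Conversely, suppose that the model is exceptional. We use Reiersøl's construction. By symmetry, assume that $\epsilon_1$ has a Gaussian component. Normalize so that $U\sim N(0,\sigma^2)$ and $g(u)=\gamma u$. For small $\delta>0$, we can write $\epsilon_1=\tilde\epsilon_1+N(0,\delta)$ in law, where $\tilde\epsilon_1$ still has a Gaussian component. With independent summands, set

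$$\tilde U=U+N(0,\delta),\qquad\tilde\gamma=\frac{\gamma\sigma^2}{\sigma^2+\delta},\qquad\tilde\epsilon_0=\epsilon_0+N\Big(0,\frac{\gamma^2\sigma^2\delta}{\sigma^2+\delta}\Big).\tag{11}$$

In both models, $(X_1,X_0)$ is distributed as $(\tilde\epsilon_1,\epsilon_0)$ plus an independent centered Gaussian vector. That vector has variances $\sigma^2+\delta$ and $\gamma^2\sigma^2$ and covariance $\gamma\sigma^2$. So, with the same scales, the observed laws agree and Assumptions 1 and 2 still hold. The ratio $\operatorname{Var}(U)/\operatorname{Var}(X_1)$ has changed, and no normalization changes it. ∎

### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 2 to the control group. After normalization, any two equivalent models have the same $T_0,T_1,g$ and noise laws. In the treated group,

$$\mathbb E\big[e^{itT_1^{-1}(Z)}\mid D=1\big]=\mathbb E\big[e^{itU}\mid D=1\big]\,M_{\epsilon_1}(it).$$

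The last factor has isolated zeros, so this determines the law of $U$ given $D=1$. Equation (2) then determines the counterfactual law.

For Corollary 2, apply Theorem 2 to $(Z,D)$. For bounded measurable $\chi$,

$$\mathbb E\big[\chi(D,Y)e^{itT_1^{-1}(Z)}\big]=\mathbb E\big[\chi(D,Y)e^{itU}\big]\,M_{\epsilon_1}(it),$$

which determines the law of $(U,D,Y)$. Since $\epsilon_0$ has a positive density, the law of $(U,D)$ has the same null sets as the product of its marginals. Hence, for almost every $d$, the interventional law is the identified quantity $\int\Pr(Y\in\cdot\mid D=d,U=u)\Pr(U\in du)$. ∎

### A.5 Proof of Theorem 3

In both parts, we give $Y(1)$ the same conditional law given $(Z,D)$ in the two models. It then suffices to match the law of $(Z,Y)$ for the controls and the law of $Z$ for the treated.

**(a)** Use (11) in both groups, with $\sigma^2$ the variance of $U$ for the controls. Both observed laws are unchanged. The mean of $T_0^{-1}(Y(0))$ given $D=1$ changes by $(\tilde\gamma-\gamma)\mathbb E[U\mid D=1]$. This is nonzero, because the control mean of $U$ was normalized to $0$.

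**(b)** We may choose the scales so that $Z=U+\epsilon_1$ and $Y(0)=U+\epsilon_0/2$. Let $a$ be the logistic density, and put

$$l_1(x)=e^{-x},\quad l_0(x)=2e^{-2x},\quad H(x)=\int_{-\infty}^xe^{3u}a(u)\,du,\quad K_j(x)=\int_{-\infty}^xl_jH.$$

The controls have density $l_1(z)l_0(y)H(z\wedge y)$. Up to constant factors, $(H,K_1,K_0)$ behaves like $(e^{4x},e^{3x},e^{2x})$ at $-\infty$ and like $(e^{2x},e^x,x)$ at $+\infty$. So each $\log K_j$ is an increasing homeomorphism of $\mathbb R$ of at most linear growth.

Let $\tilde a=K_0K_1H'/H^2$. Since $H(\infty)=\infty$,

$$\int_{z\vee y}^\infty\frac{K_1'(z)}{K_1(v)}\,\frac{K_0'(y)}{K_0(v)}\,\tilde a(v)\,dv=\frac{K_1'(z)K_0'(y)}{H(z\vee y)}=l_1(z)l_0(y)H(z\wedge y).$$

Integrating over $(z,y)$ shows that $\tilde a$ is a probability density. The controls can therefore be generated in a second way. First draw $V$ from $\tilde a$. Then draw $Z$ and $Y(0)$ independently on $(-\infty,V)$, with distribution functions $K_1/K_1(V)$ and $K_0/K_0(V)$. Equivalently,

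$$\log K_1(Z)=\log K_1(V)+\tilde\epsilon_1,\qquad\log K_0(Y(0))=\log K_0(V)+\tilde\epsilon_0,$$

where $-\tilde\epsilon_0,-\tilde\epsilon_1$ are standard exponential and independent of each other and of $V$. This is a model of the form (2) with $\tilde U=\log K_1(V)$. The density $\tilde a$ is positive and is $O((1+|v|)e^{-|v|})$. So Assumption 1 holds, and all latent variables have an exponential moment.

Fix an interval $E$. In each model, give the treated confounder the law of the control confounder conditional on $Y\in E$. In both models, the treated $Z$ then has the law of the control $Z$ given $Y\in E$, so the observational distributions agree.

The counterfactual law is that of $Y_2$ given $Y_1\in E$, where $Y_1,Y_2$ are conditionally independent copies of the control outcome given the confounder. For $y_1<y_2$, the densities of this pair in the two models are

$$l_0(y_1)l_0(y_2)\int_{-\infty}^{y_1}e^{4u}a(u)\,du\qquad\text{and}\qquad l_0(y_1)l_0(y_2)H(y_1)H(y_2)\int_{y_2}^\infty\frac{\tilde a}{K_0^2}.$$

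If the counterfactual laws agreed for every $E$, these densities would be equal. Then $\int_{-\infty}^{y}e^{4u}a(u)\,du$ would be a constant multiple of $H(y)$. Differentiating would show that $e^y$ is constant. So the counterfactual laws differ for some $E$. ∎

## Appendix B: Derivations for Algorithm 1 and the CiC Estimator

**Proof of Proposition 1.** Almost surely, the empirical distribution functions and the empirical copula converge uniformly. Fix such a sample path. Any subsequence has a further subsequence along which $\hat\theta\to\theta^*\in\Theta$.

Along it, the fitted indices converge weakly, and their limiting marginal distribution functions are continuous and strictly increasing. Hence the fitted copulas and distribution functions converge uniformly, and the fitted quantile functions converge locally uniformly. The true specification is a candidate in step 1, so $C_{\theta^*}$ is the true copula.

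Equip $\theta^*$ with the scales $F^{-1}_{Z\mid D=0}\circ F_{1,\theta^*}$ and $F^{-1}_{Y\mid D=0}\circ F_{0,\theta^*}$. It then reproduces the control distribution. By Theorem 2, it is a normalization of the true model.

In this normalization, let $\mu^*$ be the treated law of $U$ and let $\nu^*$ be the law of $\epsilon_1$. Let $\hat\nu$ be the fitted law of $\epsilon_1$. Both the empirical law of the $\hat x_i$ and $\mu^**\hat\nu$ converge to $\mu^**\nu^*$. By step 3, so does $\hat\mu*\hat\nu$. Since $\hat\nu\to\nu^*$, the laws $\hat\mu$ are tight. Every limit point equals $\mu^*$, because the characteristic function of $\nu^*$ has isolated zeros.

The maps in step 4 converge locally uniformly, so the output converges to the counterfactual law along this subsequence. As the original subsequence was arbitrary, the whole sequence converges. ∎

**Proof of Proposition 2.** The map $\kappa=T_0^{-1}\circ Q\circ T_1$ is continuous and strictly increasing. If CiC is correct whenever the treated confounder is a point mass, then $\kappa(u+\epsilon_1)$ has the law of $g(u)+\epsilon_0$ for every $u$. With $q_j$ the quantile function of $\epsilon_j$, this gives

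$$\kappa(u+q_1(\alpha))=g(u)+q_0(\alpha)\qquad(u\in\mathbb R,\ 0<\alpha<1).\tag{12}$$

The numbers $\delta$ for which $\kappa(x+\delta)-\kappa(x)$ does not depend on $x$ form a closed subgroup of $\mathbb R$. By (12), it contains all differences of quantiles of $\epsilon_1$. Since $\epsilon_1$ is non-lattice, the subgroup is $\mathbb R$. Thus $\kappa$ is affine with some slope $\gamma>0$, and (12) gives the stated conditions.

Conversely, under these conditions, one increasing affine map carries the law of $U+\epsilon_1$ to that of $g(U)+\epsilon_0$ for every law of $U$. Applying this to the controls shows that this map is $\kappa$. Applying it to the treated shows that CiC is correct. ∎
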